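# What the implicit Euler method computes on relay systems of relative degree three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems with one relay, relative degree $r$ and a positive leading Markov parameter. Such a system has a unique forward solution, and small backward Euler steps are uniquely solvable. It is shown that the method converges for all initial states if and only if $r\le 2$. Every system with $r\ge3$ has initial states whose solution reaches the origin in finite time and for which, until shortly after the arrival, the cluster points of the method form a circle of Zeno solutions. The forward solution is not among them. For systems of order and relative degree three with real poles, the asymptotic behavior is determined for every initial state, which answers a question of Acary and Brogliato. Finally, we give one system and one initial state at which every consistent fixed-step Runge–Kutta method diverges. With a suitably randomized step size, all these methods converge there in law to the same random solution.

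**Keywords:** relay systems, Filippov solutions, forward solutions, backward Euler method, event-capturing schemes, Zeno phenomena.

## 1 Introduction

The way a relay is discretized decides whether a simulated sliding mode chatters. Acary and Brogliato [1] showed that the implicit Euler method settles exactly on the sliding surface for a class of monotone systems of relative degree one. Actuator and sensor dynamics raise the relative degree, however, and from degree three on, Filippov solutions need not be unique [12, 13]. If the leading Markov parameter is positive, there is still exactly one *forward* solution [10, 12]. The same sign condition makes the backward Euler step uniquely solvable, so one may expect the method to select that solution. In [1, Remark 2] it is asked which solution the method approximates for an integrator with second-order parasitic dynamics.

The available theory gives subsequences that converge to Filippov solutions, hence convergence when the solution is unique [4, 9]. It does not identify the limits otherwise. A failure of the method is known for ideal diodes [3], whose multipliers, unlike those of a relay, are unbounded.

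We prove three results for linear systems with one relay and a positive leading Markov parameter.

1. Backward Euler converges for all initial states if and only if $r\le2$. For *every* system with $r\ge3$, there are initial states at which its cluster set, on a suitable time interval, is exactly a circle of Zeno solutions (Theorem 1). The half concerning $r\le 2$ follows from [12].
2. For the system of [1, Remark 2], and all systems of order and relative degree three with real poles, the behavior is determined for every initial state and horizon (Theorem 2). From a nonzero state whose solution reaches the origin, the method follows an oscillation whose phase turns like $\frac12\log h$.
3. For odd $r\ge3$, one nondegenerate switch before the arrival at the origin makes every consistent fixed-step Runge–Kutta method diverge. With a suitably random step, all these methods have the same limit law (Theorem 3).

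The initial states involved are exceptional, since their solutions land exactly on the origin. But a selection has to be made only at states where uniqueness fails.

Several ingredients have precedents. The instability of relay systems with $r\ge3$ goes back to Anosov [2], and nonuniqueness for the triple integrator is in [12]. The third-order self-similar oscillation and its stability are known from thin film equations [7], and higher-order profiles are discussed in [8]. Counting sign changes is a standard tool for cyclic feedback systems [11]. Drivas and Mailybaev [5] showed that a limit cycle of a renormalized flow can produce a one-parameter family of limits after a non-Lipschitz singularity; see [6] for limit laws. They regularize the field in a small ball and assume that the regularization sends the solution into the basin of the attractor. Here the field is discontinuous along a hyperplane, the discretization acts everywhere, and the entry into the basin has to be proved.

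Section 2 shows the mechanism on an example, and Section 3 introduces the systems and schemes. Sections 4 and 5 study the solutions that leave the origin. Backward Euler is treated in Section 6, and Runge–Kutta methods in Section 7.

**Notations and definitions.** The sign is multivalued, with $\operatorname{sgn}(0)=[-1,1]$. The *jet* of a scalar function $y$ is $\mathbf y=(y,\dot y,\dots,y^{(r-1)})$. A *lobe* is the part of a solution between two consecutive zeros of its output. The letter $c$ denotes positive constants that may change from line to line.

## 2 A simple example

Consider $\dddot y\in-\operatorname{sgn}(y)$ with initial jet $(\frac16,-\frac12,1)$. The solution is $y=(1-t)^3/6$ until it reaches the origin at $t=1$, where the forward solution stays. As long as the discrete output is positive, backward Euler gives, at $t=kh$,

$$y_k=\tfrac16\big[(1-t)^3+3ht(1-t)-2h^2t\big],\qquad \dot y_k=-\tfrac12\big[(1-t)^2+ht\big].$$

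The discrete trajectory therefore meets $y=0$ with slope close to $-h/2$. The implicit relay can only stop slopes of order $h^2$, so the trajectory overshoots, and its next lobe has length of order $\sqrt h$.

We shall see that the ratio of successive lobe lengths tends to $q=(3+\sqrt5)/2$. The number of lobes needed to reach a fixed size is thus about $\log(1/\sqrt h)/\log q$. This number, taken modulo 2, is the phase of the computed oscillation, and it has no limit.

## 3 A class of relay systems and their discretization

We study

$$\dot x=Ax-Bs,\qquad y=Cx,\qquad s\in\operatorname{sgn}(y),\qquad x(0)=x_0\in\mathbb R^n, \tag{1}$$

with scalar $y$ and $s$, under the following standing hypothesis.

**Assumption 1.** $CA^iB=0$ for $0\le i<r-1$, and $CA^{r-1}B>0$.

Rescaling $C$, we take $CA^{r-1}B=1$. Solutions are absolutely continuous and satisfy (1) almost everywhere. A solution is *forward* if, on some interval to the right of each time, $y$ is zero or has one strict sign. The following result is known [12]; see also [10].

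**Proposition 1.** *Each initial state has exactly one forward solution. If $r\le2$, it has exactly one solution.*

The fully implicit Euler scheme is

$$x_{k+1}=x_k+h(Ax_{k+1}-Bs_{k+1}),\qquad s_{k+1}\in\operatorname{sgn}(Cx_{k+1}). \tag{2}$$

Since $hC(I-hA)^{-1}B=h^r(1+O(h))>0$, the step has a unique solution for small $h$, continuous in $(h,x_k)$.

More generally, a consistent Runge–Kutta method reads

$$X_i=x_k+h\sum_la_{il}(AX_l-BS_l),\quad S_i\in\operatorname{sgn}(CX_i),\quad x_{k+1}=x_k+h\sum_ib_i(AX_i-BS_i), \tag{3}$$

with $\sum b_i=1$ and nodes $\gamma_i=\sum_la_{il}$. For small $h$ the stages exist by Kakutani's theorem, and any choice of them is allowed. We write $x^h$ for the piecewise linear interpolant of the $x_k$.

While all $S_i$ have the same value $s$, the iterates lie on a trajectory of

$$\dot x=\phi(hA)(Ax-Bs),\qquad \phi(\zeta)=\zeta^{-1}\log\mathcal R(\zeta), \tag{4}$$

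where $\mathcal R$ is the stability function. We call such a trajectory an *arc*. For backward Euler, $\phi(\zeta)=1+\zeta/2+\zeta^2/3+\cdots$.

From now on $r\ge3$, except in Lemma 1(i) and Theorem 1(i). Use coordinates $x=(\xi,\eta)$, where $\xi_i=CA^ix$ for $0\le i<r$ and $\eta$ vanishes on $B$. Define

$$D_\rho=\operatorname{diag}(\rho^r,\rho^{r-1},\dots,\rho;\ \rho I_{n-r}),\qquad A_\rho=\rho D_\rho^{-1}AD_\rho .$$

The symbol $D_\rho$ also denotes the action on $\xi$ alone. For $\rho>0$, the change $x\mapsto D_\rho^{-1}x(\rho\,\cdot)$ replaces $A$ by $A_\rho$ and $h$ by $h/\rho$. The matrix $A_\rho$ is polynomial in $\rho$. At $\rho=0$ the system reduces to $\dot\eta=0$ and the chain of integrators

$$y^{(r)}\in-\operatorname{sgn}(y),\qquad \xi=\mathbf y. \tag{5}$$

**Lemma 1.** *Let $h\to0$, with converging initial states.*

*(i) For (2), a subsequence converges locally uniformly to a solution of (1).*

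*(ii) For (3) applied with $A_\rho$ and $\rho\to0$, a subsequence converges locally uniformly to a solution of (5), with constant $\eta$.*

**Proof.** Gronwall's lemma and Ascoli's theorem give a limit. It satisfies the limiting linear equation with a bounded input $s$, the weak-* limit of $\sum b_iS_i$. Where $y\neq0$, we have $s=\operatorname{sgn}(y)$. In case (i), also $|s|\le1$. In case (ii), all derivatives of $y$ up to order $r$ vanish almost everywhere on $\{y=0\}$, so $s=0$ there. □

**Lemma 2.** *Consider a simple zero of the output, at which the relay switches from $s^-$ to $-s^-$. Let a discrete solution approach it along a nearby arc $x^-$, with $Cx^-(t^-)=0$. After a bounded number of steps it lies on an arc $x^+$ with the opposite relay value, and*

$$x^+(t^-)=x^-(t^-)+2s^-h\psi B+O(h^2), \tag{6}$$

*with $\psi$ bounded. For backward Euler, $\psi\in[0,1]$. For any method, $\psi=\Psi(t^-/h)$, where*

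$$\Psi(\vartheta)=\vartheta-\sum_i b_i\lceil\vartheta-\gamma_i\rceil,$$

*unless some $t^-/h-\gamma_i$ is within $O(h)$ of an integer. The estimates are uniform over $A_\rho$, $|\rho|\le1$, and over compact sets of simple crossings.*

**Proof.** The stages differ from $x_k$ by $O(h)$, so all $S_i$ equal the sign of $Cx_k$ outside a layer $|Cx_k|<ch$. Since $CB=0$, we have $Cx_{k+1}-Cx_k=hCAx_k+O(h^2)$. The layer is therefore crossed in a bounded number of steps.

During these steps, $X_i-x^-((k+\gamma_i)h)$ is an $O(h)$ multiple of $B$, up to $O(h^2)$. Hence

$$CX_i=C\dot x^-(t^-)\big((k+\gamma_i)h-t^-\big)+O(h^2).$$

Apart from the stated borderline case, stage $i$ thus switches at step $\lceil t^-/h-\gamma_i\rceil$. Summing the increments $-hb_iBS_i$ gives (6).

A borderline stage takes some value in $[-1,1]$, which keeps $\psi$ bounded. For backward Euler it gives $\psi\in[0,1]$ up to $O(h)$, and this error is absorbed in the remainder. □

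We call the point where $x^+$ meets $\{y=0\}$ the *discrete switching state*. By (4) and (6), every method reproduces the map between consecutive simple switching states, and the time between them, up to $O(h)$.

## 4 The chain of integrators

Call $\xi\in\mathbb R^r$ *slow* if it is nonzero and has at most one sign change after its zero entries are deleted. The slow vectors form a symmetric cone with nonempty interior. This cone is invariant under $D_\rho$ for $\rho>0$, and is closed in $\mathbb R^r\setminus\{0\}$.

**Lemma 3.** *Let $y,\bar y$ solve (5) on $[t_0,\infty)$, and let $z=y-\bar y$ have a slow jet at $t_0$. Then its jet is slow at all later times. Every later zero of $z$ is simple, and the jet has no sign change there.*

**Proof.** Take $t_0=0$ and suppose that the first nonzero entry of the jet is positive. Then $z>0$ on a maximal interval $(0,t_1)$. By monotonicity of the sign, $z^{(r)}\le0$ on this interval. So, for some $m\le r-1$,

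$$z(t)=\sum_{i\le m}a_it^i-\sum_{m<i<r}a_it^i-\int_0^t(t-u)^{r-1}\mu(u)\,du,\qquad a_i\ge0,\ \mu\ge0. \tag{7}$$

Termwise differentiation gives, on $(0,t_1]$,

$$tz^{(i+1)}\le(m-i)z^{(i)}\quad(i<m),\qquad z^{(i)}\le0\quad(m<i<r).$$

A nonpositive entry of the jet is therefore followed only by nonpositive entries. Hence the jet is slow on $(0,t_1)$, and all its entries are nonpositive at $t_1$ if $t_1<\infty$.

In $t\dot z-mz$, each term of (7) contributes a nonpositive amount, and each nonzero subtracted term contributes a negative amount. Such a term is present because $z(t_1)=0$. Thus $\dot z(t_1)<0$, and the argument restarts from $t_1$.

On every subsequent lobe we may take $m=r-1$ and $a_0=0$. The same computation then gives $|\dot z(t_1)|\ge(r-2)|\dot z(0)|$. So $|\dot z|$ does not decrease along the zeros, and they cannot accumulate. □

**Corollary 1.** *Let $\bar y$ solve (5) and vanish for $t\ge0$. If $\mathbf y(t_0)-\bar{\mathbf y}(t_0)$ is slow for some $t_0\le0$, then the solution of (5) starting from $\mathbf y(t_0)$ is unique, and $\mathbf y(0)$ is slow.*

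**Proof.** If $\mathbf y$ vanished at some time, we could continue $y$ by zero, contradicting Lemma 3. So $\mathbf y$ never vanishes. Its first nonzero entry fixes the sign of $y$ just after each time, which gives uniqueness. Finally, $\mathbf y(0)=\mathbf z(0)$. □

Apply Lemma 3 with $\bar y=0$. A solution with a slow jet consists, after its first zero, of lobes of finite length. Up to sign, each starts from a nonzero jet with nonnegative entries. A positive lobe starting at time $0$, of length $L$, has the form

$$r!\,L^{-r}y(Lt)=\sum_{m=1}^{r-1}\theta_mt^{r-m}-t^r,\qquad \theta_m\ge0,\quad\sum\theta_m=1.$$

We call $\theta$ its *shape*. The next lobe has a shape $P(\theta)$ and a length $Q(\theta)L$.

**Lemma 4.** *The map $P$ sends the simplex into its interior and is a contraction for the $\ell^1$ norm. Moreover,*

$$Q\ge\big(2^{1/(r-1)}-1\big)^{-1}\ge1+\sqrt2 .$$

**Proof.** On the next lobe,

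$$-r!\,L^{-r}y(L(1+t))=(1+t)^r-\sum_l\theta_l(1+t)^{r-l}-2t^r. \tag{8}$$

Therefore $\theta'=P(\theta)$ is given by

$$\theta'_m=\binom rm(1-\alpha_m)Q^{-m},\qquad \alpha_m=\sum_l\theta_l\binom{r-l}{r-m}\Big/\binom rm,$$

and $Q$ is the smooth function determined by $\sum\theta'_m=1$. The coefficients of the $\theta_l$ in $\alpha_m$ lie in $[0,m/r]$. Thus $\theta'_m\ge\binom{r-1}mQ^{-m}>0$. Summing over $m$ gives $(1+1/Q)^{r-1}\le2$, which is the bound on $Q$.

For a tangent vector $d\theta$ we have $\sum d\theta_l=0$, so $|d\alpha_m|\le\frac m{2r}|d\theta|_1$. Also,

$$d\theta'_m=-\binom rmQ^{-m}d\alpha_m-m\theta'_m\,d\log Q.$$

These variations sum to zero, and the last terms all have the same sign. The total modulus of the last terms is therefore at most that of the first terms. Hence

$$|d\theta'|_1\le|d\theta|_1\sum_{m=1}^{r-1}\binom{r-1}{m-1}Q^{-m}\le\frac{(1+1/Q)^{r-1}}{Q}|d\theta|_1\le2(\sqrt2-1)|d\theta|_1 .\qquad□$$

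Let $\theta_*$ be the fixed point of $P$, and put $q=Q(\theta_*)$. For $r=3$, the fixed point equations give $q^3-2q^2-2q+1=0$, so $q=(3+\sqrt5)/2$.

Let $p_*$ be the initial jet of the positive lobe with shape $\theta_*$ and length $q-1$. There is a solution $Y$ of (5), zero for $t\le0$, with

$$\mathbf Y(q^j)=(-1)^jD_{q^j}p_*\quad(j\in\mathbb Z),\qquad Y(qt)=-q^rY(t).$$

In (8), the first two derivatives at $t=0$ are $\sum l\theta_l$ and $\sum l(2r-1-l)\theta_l$. The lobe of $Y$ ending at $1$ has length less than one, so

$$\ddot Y(1)/\dot Y(1)\ge r. \tag{9}$$

Now start from any slow $\xi$. Label the zeros $t_j$ consecutively, so that $y$ has sign $(-1)^j$ after $t_j$. By Lemma 4, the shapes converge geometrically to $\theta_*$. Hence there is $\lambda>0$ such that

$$t_jq^{-j}\to\lambda,\qquad(-1)^jD^{-1}_{\lambda q^j}\mathbf y(t_j)\to p_* . \tag{10}$$

The convergence is uniform over shapes, so $\lambda$ depends continuously on the jet at a labelled zero. Its class $\lambda(\xi)$ modulo multiplication by $q^2$ is the *phase* of $\xi$. Note that $\lambda(-\xi)=q\lambda(\xi)$.

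## 5 Solutions that leave the origin

Identify $p_*$ with $(p_*,0)\in\mathbb R^n$. Let $p$ be near $p_*$ in $\{y=0\}$, and let $\rho$ be small. Define $R_\rho(p)$ as minus the next switching state for the system with matrix $A_\rho$. The map $F_\rho=D_q^{-1}R_\rho$ is smooth in $(p,\rho)$, and

$$F_0(\theta,\log L,\eta)=\big(P(\theta),\ \log L+\log(Q(\theta)/q),\ -\eta/q\big). \tag{11}$$

For $N$ large, Lemma 4 shows that $F_0$ is nonexpansive for the distance

$$d=N|\theta-\theta'|_1+|\log L-\log L'|+|\eta-\eta'|.$$

On a small ball around $p_*$, the map $F_\rho$ is therefore $(1+c\rho)$-Lipschitz and within $c\rho$ of $F_0$. If consecutive switching states of (1) are written as $(-1)^jD_{\rho_j}p_j$, with $\rho_{j+1}=q\rho_j$, then $p_{j+1}=F_{\rho_j}(p_j)$.

**Proposition 2.** *There are $\delta>0$ and solutions $Z_\lambda$ of (1) on $[0,\delta]$, continuous in $\lambda>0$, with $Z_\lambda(0)=0$ and the following properties. The switching times are $t_j=\lambda q^j+O(q^{2j})$ as $j\to-\infty$, and the output has sign $(-1)^j$ after $t_j$. One has $Z_{q\lambda}=-Z_\lambda$, and $Z_\lambda=Z_{\lambda'}$ if and only if $\lambda'/\lambda\in q^{2\mathbb Z}$. For small $\rho=\lambda q^j$,*

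$$(-1)^jD_\rho^{-1}Z_\lambda(\rho/2)=(\mathbf Y(1/2),0)+O(\rho). \tag{12}$$

**Proof.** For $\rho\le\bar\rho$, with $\bar\rho$ small, the points $F_{\rho/q}\circ\dots\circ F_{\rho/q^m}(p_*)$ stay within $c\rho$ of $p_*$. Consecutive ones differ by $O(\rho q^{-m})$. They converge to a continuous function $p(\rho)=p_*+O(\rho)$, which satisfies $p(q\rho)=F_\rho(p(\rho))$.

With $\rho_j=\lambda q^j$, concatenate the lobes starting at $(-1)^jD_{\rho_j}p(\rho_j)$. Their lengths are $(q-1)\rho_j+O(\rho_j^2)$, which are summable as $j\to-\infty$. This defines $Z_\lambda$, and the listed properties follow. □

The $Z_\lambda$ form a circle. None of them is a forward solution, since their switching times accumulate at $0^+$.

**Proposition 3.** *Fix a method (3). Along a sequence $h\to0$, suppose that $\sigma\to0$, $h/\sigma\to0$ and*

$$D_\sigma^{-1}x^h(t_*)\to(\xi,\eta),\qquad \xi\ \text{slow}.$$

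*Then $x^h(t_*+\cdot)-Z_{\sigma\lambda(\xi)}\to0$ uniformly on $[0,\delta]$.*

**Proof.** Put $\rho_j=\sigma\lambda(\xi)q^j$, and write the discrete switching states as $(-1)^jD_{\rho_j}p_j$. Fix a small $\varepsilon>0$. By (10), Lemma 1(ii) and Corollary 1, there is a fixed index $i$ with $d(p_i,p_*)<\varepsilon$ for all small $h$.

Apply Lemma 2 at scale $\rho_j$. As long as $p_j$ stays in the ball and $\rho_{j+1}\le\bar\rho$,

$$d\big(p_{j+1},p(\rho_{j+1})\big)\le(1+c\rho_j)\,d\big(p_j,p(\rho_j)\big)+ch/\rho_j .$$

The sum of the $\rho_j$ is bounded, and $\sum_{j\ge i}h/\rho_j\to0$. By induction, $p_j$ stays in the ball and $d(p_j,p(\rho_j))\le c\varepsilon+o(1)$.

Corresponding lobe lengths then differ by at most $\rho_j(c\varepsilon+o(1))$, which is summable. The part before lobe $i$ has length and size $O(\sigma)$. The uniform error is thus at most $c\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. □

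## 6 Convergence and divergence of the backward Euler method

Suppose that a solution reaches the origin at time $t_*$. We denote by $x_\lambda$ its continuation by $Z_\lambda(t-t_*)$. Its forward continuation is zero.

**Theorem 1.** *Let Assumption 1 hold, and let $x^h$ be given by (2).*

*(i) If $r\le2$, then for every initial state $x^h$ converges locally uniformly to the unique solution.*

*(ii) If $r\ge3$, then for every sufficiently small $t_*>0$ there is $x_0\ne0$ with the following properties. Its solution is unique on $[0,t_*]$ and reaches the origin at $t_*$. The set of cluster points of $x^h$ in $C([0,t_*+\delta])$, as $h\to0$, is exactly the circle $\{x_\lambda\}$. In particular, $x^h$ diverges, and no subsequence converges to the forward solution.*

Part (i) follows from Proposition 1 and Lemma 1(i). Part (ii) follows from Propositions 4 and 5 below. In both of them, convergence on $[0,t_*]$ follows from Lemma 1(i), because the output has only simple zeros before $t_*$.

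### 6.1 Odd relative degree

Put $\Gamma(t)=\int_0^te^{-Au}B\,du$. Then $x(t)=\Gamma(t_*-t)$ solves $\dot x=Ax-B$ and vanishes at $t_*$. For odd $r$ we have $C\Gamma(t)=t^r/r!+O(t^{r+1})$, so the hypothesis below holds for all small $t_*$.

**Proposition 4.** *Let $r\ge3$ be odd, let $C\Gamma>0$ on $(0,t_*]$, and let $x_0=\Gamma(t_*)$. There is $\kappa_r>0$, depending only on $r$, such that*

$$x^h-x_{\kappa_r\sqrt{ht_*}}\to0\quad\text{uniformly on }[0,t_*+\delta].$$

**Proof.** Put $\sigma=\sqrt{ht_*}$. By (4), the arc from $x_0$ is

$$x^-(t)=\sum_{m\ge0}g_m(t)x^{(m)}(t),\qquad\sum_mg_m(t)\zeta^m=\exp\big(t\zeta(\phi(h\zeta)-1)\big).$$

When $\zeta$ is replaced by $\zeta/\sigma$, the exponent becomes $t\zeta^2/(2t_*)+O(h/\sigma)$, uniformly for $|\zeta|\le1$. Cauchy's estimates give $|g_m|\le c\sigma^m$. They also show that, as $h\to0$ and $t\to t_*$, $g_m/\sigma^m$ tends to the $m$th Taylor coefficient of $e^{\zeta^2/2}$.

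We have $y(t)\ge c(t_*-t)^r$, and $y^{(m)}(t)=O((t_*-t)^{r-m})$ for $m\le r$. Hence $Cx^->0$ on $[0,t_*-N\sigma]$ for a fixed large $N$. By uniqueness of the step, the iterates follow $x^-$ on this interval. Moreover,

$$D_\sigma^{-1}x^-(t_*+\sigma t)\to(\mathbf H(t),0),\qquad H(t)=-\sum_{2l<r}\frac{t^{r-2l}}{2^l\,l!\,(r-2l)!}.$$

The polynomial $H$ is positive for $t<0$, and $H^{(r)}=-1$. It is therefore the unique solution of (5) on $[-N,0]$ with its initial jet. Lemma 1(ii) gives $D_\sigma^{-1}x^h(t_*)\to(\mathbf H(0),0)$.

The vector $\mathbf H(0)$ is nonzero and has nonpositive entries, so it is slow. Apply Proposition 3, with $\kappa_r=\lambda(\mathbf H(0))$. □

### 6.2 Even relative degree

Let $r\ge4$ be even. Then $q>3$ by Lemma 4. The function $\bar y(t)=-Y(-t)$ solves (5), and reaches the origin at $t=0$ after infinitely many switches.

The interval $[-\frac12,-\frac1{2q}]$ contains exactly one zero of $\bar y$, namely $-1/q$. For a nearby solution $y=\bar y+z$, define

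$$G\big(\mathbf z(-\tfrac12)\big)=-D_q\,\mathbf z(-\tfrac1{2q}),\qquad M=G'(0).$$

The map $G$ is smooth near $0$. Solutions of the linearized equation satisfy $z^{(r)}=0$ between zeros of $\bar y$. At each zero, $z^{(r-1)}$ jumps by $-2z/|\dot{\bar y}|$.

Two such solutions are $\dot{\bar y}$ and $w=t\dot{\bar y}-r\bar y$. Introduce

$$\omega(\xi,\xi')=\sum_{i=0}^{r-1}(-1)^i\xi_i\xi'_{r-1-i},\qquad \ell(e)=-\omega\big(\mathbf w(-\tfrac12),e\big),\qquad\Lambda=q^{r+1}.$$

**Lemma 5.** *The number $\Lambda$ is a simple eigenvalue of $M$, all other eigenvalues have smaller modulus, and $\ell M=\Lambda\ell$.*

**Proof.** The jet of $\dot{\bar y}$ is an eigenvector with eigenvalue $q$. Modulo this flow direction, $M$ is conjugate to the derivative of $D_qR_0$, restricted to $\eta=0$, at $\bar{\mathbf y}(-1)=\mathcal Jp_*$. Here $\mathcal J=-D_{-1}$.

Reversing a lobe in time gives $R_0\mathcal JR_0=\mathcal J$, so $D_qR_0$ is conjugate to $F_0^{-1}$. By (11) and Lemma 4, $1$ is a simple eigenvalue of $M$, and all the others have modulus greater than one.

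The form $\omega$ is nondegenerate. On jets of linearized solutions it is constant, both between and across the jumps. It is multiplied by $\Lambda$ under $D_q$. Hence $\omega(Me,Me')=\Lambda\omega(e,e')$, and the spectrum of $M$, with multiplicities, is invariant under $\zeta\mapsto\Lambda/\zeta$.

Finally, self-similarity gives $M\mathbf w(-\frac12)=\mathbf w(-\frac12)$, which implies $\ell M=\Lambda\ell$. □

Let $Mv=\Lambda v$ with $\ell(v)=1$. Choose a norm in which $\|M\|=\Lambda$ and $\Lambda^{-1}M$ is a strict contraction on $\ker\ell$.

**Lemma 6.** *For small $\beta>0$ there is a solution $y_\beta$ of (5) on $[-\frac12,\infty)$ with the following properties.*

*(i) If $e^{(m-1)}=G(e^{(m)})$ for $m\ge1$ and $\Lambda^me^{(m)}\to\beta v$, then $e^{(0)}=(\mathbf y_\beta-\bar{\mathbf y})(-\frac12)$.*

*(ii) The jet $\mathbf y_\beta(0)$ is slow. Its phase is unchanged by $\beta\mapsto\beta/\Lambda$, and takes every value as $\beta$ varies.*

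**Proof.** We use Poincaré's linearization argument. Since $\|G'(e)\|\le\Lambda+c|e|$, the iterate $G^m$ is $c\Lambda^m$-Lipschitz on a ball of radius $\beta_0\Lambda^{-m}$. On that ball, $G^m(e)=M^me+O(\Lambda^{2m}|e|^2)$.

If $\ell(e)=1$, it follows that for some $\nu<1$ and small $\beta$,

$$G^{m+i}(\Lambda^{-m-i}\beta e)-G^m(\Lambda^{-m}\beta v)=O\big(\beta(\nu^i+\Lambda^{-m})\big).$$

Hence $W(\beta)=\lim_m G^m(\Lambda^{-m}\beta e)$ exists, is continuous, and does not depend on $e$. It satisfies

$$W(\Lambda\beta)=G(W(\beta)),\qquad W(\beta)=\beta v+O(\beta^2).$$

Let $y_\beta$ start from $\bar{\mathbf y}(-\frac12)+W(\beta)$. The Lipschitz bound gives (i).

The slow cone is symmetric and has interior, so we can choose $e$ slow. By Lemma 3, $W(\beta)$ is then a nonzero limit of slow vectors, and is slow. Corollary 1 shows that $\mathbf y_\beta(0)$ is slow and that $y_\beta$ is unique, hence continuous in $\beta$. Also $y_{\Lambda\beta}(t)=-q^ry_\beta(t/q)$, which gives the invariance of the phase.

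It remains to show that every phase occurs. Put $z_\beta=y_\beta-\bar y$. Near $t=-\frac12$, the function $z_\beta/\beta$ tends to a nonzero polynomial. Choose $t_0<0$ with $z_\beta(t_0)\neq0$ for all small $\beta$.

By Lemma 3, the zeros $T_1(\beta)<T_2(\beta)<\cdots$ of $z_\beta$ after $t_0$ are simple, so they are continuous in $\beta$. Thus $\hat\lambda(\beta)=\lim_i T_i(\beta)q^{-i}$ is positive and continuous. It represents the phase, up to a fixed factor $1$ or $q$.

The numbers $T_i(\Lambda\beta)/q$ are the zeros of $z_\beta$ after $t_0/q>t_0$. Therefore $\hat\lambda(\beta)\le\hat\lambda(\Lambda\beta)/q$. So $\hat\lambda$ takes arbitrarily small values, and the intermediate value theorem completes the proof. □

Because $r$ is even, $x\mapsto-D_{-1}x(-\,\cdot)$ maps solutions for $A_{-1}$ to solutions for $A$. Let $\tilde Z_\lambda$ be the family of Proposition 2 for $A_{-1}$. For small $t_*>0$, put

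$$\rho_0=2t_*,\qquad X(t)=-D_{-1}\tilde Z_{\rho_0}(t_*-t).$$

This is a solution of (1) that reaches the origin at $t_*$.

**Proposition 5.** *For small $t_*$ and $x_0=X(0)$, the cluster set of the backward Euler solutions in $C([0,t_*+\delta])$ is $\{x_\lambda\}$.*

**Proof.** *Step 1: the error recursion.* Put

$$\rho_j=\rho_0q^{-j},\qquad h_j=h/\rho_j,\qquad e_j=(-1)^jD_{\rho_j}^{-1}(x^h-X)(t_*-\rho_j/2).$$

Then $e_0=0$. Extend $M$ by $-qI$ and $\ell$ by zero on the $\eta$ coordinates. Lemma 5 still holds.

By (4) and (6), the passage from one of these times to the next is a smooth function of the state, $\rho_j$, $h_j$ and $h_j\psi_j$, up to $O(h_j^2)$. Here $\psi_j\in[0,1]$. Taylor expansion and (12) give

$$e_{j+1}=Me_j+h_jf(\psi_j)+O\big((\rho_j+|e_j|+h_j)(|e_j|+h_j)\big). \tag{13}$$

In this formula $f(\psi)=-D_q\mathbf z(-\frac1{2q})$, where $\mathbf z$ starts from zero at $-\frac12$. It solves the linearized equation with the forcing

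$$\tfrac12\mathbf g=\tfrac12\big(\ddot{\bar y},\dots,\bar y^{(r)},0\big)$$

and with the additional jump $2s^-\psi B$ at $-1/q$.

*Step 2: the error has a definite sign.* We claim that $\ell(f(\psi))\ge c>0$ for all $\psi\in[0,1]$. With $b=|\dot{\bar y}(-1/q)|$, conservation of $\omega$ gives

$$-\Lambda^{-1}\ell(f(\psi))=\frac12\int_{-1/2}^{-1/(2q)}\omega(\mathbf w,\mathbf g)\,dt+\frac{2\psi b}q .$$

On each lobe, $\mathbf w$ and $\mathbf g$ are jets of polynomials of degree less than $r$, so $\omega(\mathbf w,\mathbf g)$ is constant. At a zero of $\bar y$, only $\mathbf w_{r-1}$ and $\mathbf g_{r-2}$ jump. The resulting jump of $\omega(\mathbf w,\mathbf g)$ is

$$2|\dot{\bar y}|\,\big(2t\ddot{\bar y}/\dot{\bar y}-r+1\big)\ge2(r+1)|\dot{\bar y}|,$$

by (9) and self-similarity.

Since $\omega(\mathbf w,\mathbf g)\to0$ as $t\to0$, it is negative throughout, and it is at most $-2(r+1)b$ on $(-1,-1/q)$. Consequently,

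$$\Lambda^{-1}\ell(f(\psi))\ge\frac bq\Big[(r+1)\Big(\frac q2-1\Big)-2\Big]>0,$$

because $r\ge4$ and $q>3$.

*Step 3: growth of the error.* Fix a small $\varepsilon>0$, and let $J$ be the largest integer with $h_0\Lambda^J\le\varepsilon$. Put $u_j=e_j/(h_0\Lambda^j)$. As long as $u_j$ is bounded, (13) reads

$$u_{j+1}=\Lambda^{-1}Mu_j+\Lambda^{-1}q^{-rj}f(\psi_j)+O(\rho_j+h_0\Lambda^j).$$

The remainders sum to $O(\rho_0+\varepsilon)$ for $j\le J$. For small $\rho_0$ and $\varepsilon$, induction shows that $u_j$ stays bounded. By Step 2, $\ell(u_j)\ge c>0$ for $1\le j\le J$. Splitting along $v$ and $\ker\ell$, we also get, for some $\nu<1$,

$$u_j=\ell(u_i)v+O(\nu^i+h_0\Lambda^j),\qquad1\le i\le j\le J. \tag{14}$$

*Step 4: the limits.* Take any sequence $h\to0$, and indices $i\to\infty$ with $h_0\Lambda^i\to0$. Pass to a subsequence along which $h_0\Lambda^J\ell(u_i)\to\beta>0$ and each $e_{J-m}$ converges. Note that $\beta=O(\varepsilon)$.

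By (14), the $\xi$ components of these limits satisfy the hypothesis of Lemma 6(i). Lemma 1(ii) and the uniqueness of $y_\beta$ then show that $(-1)^JD_{\rho_J}^{-1}x^h(t_*)$ converges, with $\xi$ component $\mathbf y_\beta(0)$.

We have $\rho_J\to0$ and $h/\rho_J=h_0q^J\to0$. Proposition 3 therefore gives

$$x^h\to x_\lambda,\qquad\lambda=\rho_0\,\lambda(\mathbf y_\beta(0)).$$

So every cluster point belongs to the circle.

Conversely, fix $\beta_1>0$. For each $i$, the quantity $h_0\ell(u_i)$ is positive and continuous for small $h$, and it tends to zero with $h$. Thus it belongs to $\beta_1\Lambda^{\mathbb Z}$ for arbitrarily small $h$. Choose one such $h$ for each $i$, with $h_0\Lambda^i\to0$. Then $\beta\in\beta_1\Lambda^{\mathbb Z}$, and Lemma 6(ii) shows that every phase is obtained. □

### 6.3 The system with parasitic dynamics

In terms of its output, the system of [1, Remark 2] is

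$$\tau^2\dddot y+2\tau\ddot y+\dot y\in-\operatorname{sgn}(y).$$

Its poles are $0,-1/\tau,-1/\tau$, so the following result applies to it.

**Theorem 2.** *Let $n=r=3$, let $A$ have real eigenvalues, and let $x^h$ be given by (2). Uniformly on every bounded time interval:*

*(i) If $x_0\notin\{\pm\Gamma(t):t\ge0\}$, the solution is unique and $x^h$ converges to it.*

*(ii) If $x_0=0$, then $x^h=0$.*

*(iii) If $x_0=\pm\Gamma(t_*)$ with $t_*>0$, then $x^h\mp x_{\kappa_3\sqrt{ht_*}}\to0$. Here $x_\lambda$ starts from $\Gamma(t_*)$, and it extends uniquely to all positive times.*

**Proof.** Since $n=r$, solutions are unique until they reach the origin, as in Corollary 1. The function $Ce^{-At}B$ is a convolution of three real exponentials. Hence $C\Gamma(t)>0$ for all $t>0$.

Suppose that a solution reaches the origin at $t_*$ and is nonzero just before. Near the origin, $V=y\ddot y-\frac12\dot y^2$ satisfies

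$$\dot V=y\dddot y\le-\tfrac12|y|.$$

Thus $V>0$, and hence $y\neq0$, just before $t_*$. The solution is $\pm\Gamma(t_*-t)$ there. Since $C\Gamma>0$, it has this form at all earlier times.

This proves (i), by Lemma 1(i). It also shows that no $Z_\lambda$ returns to the origin, so each $x_\lambda$ extends uniquely. Part (iii) follows from Proposition 4, symmetry and Lemma 1(i). Part (ii) follows from uniqueness of the step. □

**Remark 1.** In case (iii), dividing a small step by $q^2\approx6.85$ asymptotically reverses the sign of the computed oscillation. Dividing it by $q^4\approx46.98$ reproduces the oscillation. Its amplitude does not tend to zero with $h$.

## 7 Extension to Runge–Kutta methods

A higher-order method reduces the smooth error that drives Proposition 4. It does not remove the switching error in (6).

**Theorem 3.** *Let $r\ge3$ be odd. Suppose that the solution from $x_0$ has $y<0$ on $[0,t_1)$, a simple zero at $t_1>0$, and $y>0$ on $(t_1,t_*)$. Suppose also that*

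$$x(t_*)=0,\qquad Ce^{A(t_*-t_1)}B\ne0 .$$

*For every consistent method (3), the following hold in $C([0,t_*+\delta])$.*

*(i) Every $x_\lambda$ is a cluster point of $x^h$. In particular, the method diverges.*

*(ii) Let $\log h$ be uniformly distributed on $[\log\varepsilon,\log\varepsilon+2r\log q]$, and choose the stages measurably. As $\varepsilon\to0$, $x^h$ converges in law to $x_\lambda$, with $\log\lambda$ uniform on $[0,2\log q]$.*

**Proof.** The first arc meets $\{y=0\}$ at $t^-=t_1+h\vartheta_0+O(h^2)$, for a constant $\vartheta_0$. By Lemma 2, the second arc $x^+$ is within $O(h)$ of the exact solution. Away from the borderline cases of that lemma,

$$Cx^+(t_*)=h\Phi(t_1/h)+O(h^2),\qquad\Phi(\vartheta)=\Phi_0-2\,Ce^{A(t_*-t_1)}B\;\Psi(\vartheta+\vartheta_0),$$

where $\Phi_0$ is a constant. The function $\Phi$ is 1-periodic and piecewise affine, with nonzero slope. Its zeros and the borderline values form a finite set $E$ modulo 1.

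Let $h\to0$ with $t_1/h$ bounded away from $E$ and $\Phi$ of constant sign. Put $\sigma=(h|\Phi(t_1/h)|)^{1/r}$. Near $t_*$ the exact output is at least $c(t_*-t)^r$, and the stage errors are $O(h)=O(\sigma^r)$. Hence the iterates follow $x^+$ until $t_*-N\sigma$, for a fixed large $N$.

Under the scaling $D_\sigma^{-1}$, only the output component of the $O(h)$ error survives. So $D_\sigma^{-1}x^+(t_*+\sigma t)$ tends to the jet of $\pm1-t^r/r!$, with $\eta=0$.

At $t=-N$, this jet differs from that of the solution $\max(-t,0)^r/r!$ of (5) by the slow vector $(\pm1,0,\dots,0)$. Corollary 1, Lemma 1(ii) and Proposition 3 give constants $\kappa_\pm>0$ such that

$$x^h-x_{\kappa_\pm\sigma}\to0 .$$

With $\vartheta=t_1/h$, the logarithm of this phase is $-\frac1r\log\vartheta+\Theta(\vartheta)$. The function $\Theta$ is 1-periodic and continuous off $E$.

For (i), take $\vartheta=\vartheta_1+m$ with $\vartheta_1\notin E$ and $m\in\mathbb N$. The logarithms of the phases tend to $-\infty$ with increments tending to zero. They therefore accumulate at every point of the circle.

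For (ii), $\frac1r\log\vartheta$ is uniform modulo $2\log q$. By the Riemann–Lebesgue lemma, $\vartheta$ modulo 1 becomes uniform and independent of it as $\varepsilon\to0$. Neighborhoods of $E$ can thus be given arbitrarily small probability, and the limiting logarithmic phase is uniform. □

**Example 1.** Consider $\dddot y+2\ddot y+2\dot y\in-\operatorname{sgn}(y)$. Here

$$C\Gamma(t)=\tfrac12(1+t-e^t\cos t),\qquad Ce^{At}B=\tfrac12\big(1-e^{-t}(\cos t+\sin t)\big).$$

The second derivative of $C\Gamma$ is $e^t\sin t$. So $C\Gamma$ is positive on $(0,\pi]$, concave on $[\pi,2\pi]$, and negative at $2\pi$. Its first positive zero $L\in(\pi,2\pi)$ is therefore simple, and $Ce^{AL}B>0$.

Continue the solution through $\Gamma(L)$ backward for a short time $t_1$, with $s=-1$. The resulting state $x_0$ satisfies the hypotheses of Theorem 3, with $t_*=t_1+L$. No consistent fixed-step Runge–Kutta method converges at this state, whether it is explicit or implicit and whatever its order.

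## 8 Conclusions

For linear systems with one relay and a positive leading Markov parameter, relative degree two is the exact limit up to which backward Euler converges for all initial states. Beyond it, a unique forward solution and a uniquely solvable step do not ensure convergence. At the initial states studied here, the method follows a circle of Zeno solutions that excludes the forward one.

Example 1 shows that changing the Runge–Kutta method cannot restore convergence for the whole class. Under the hypotheses of Theorem 3, what the methods share is a probability law on the circle. Systems with several relays, and arrivals at sliding points with nonzero equivalent control, are not treated here.
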